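# Faithfulness does not make Markov boundaries easy to find

Claude

*Autonomous unpublished manuscript*

> **Overview.** Exhaustive search finds the Markov boundaries of $n$ variables in time $n^{O(d)}$ when each boundary has at most $d$ elements. The evidence that this cost is necessary comes from parities, which are unfaithful and are therefore excluded by the usual assumptions of constraint-based learning. We show that excluding them does not help. We construct fully observed Markov networks of degree $d$ in which any two variables not separated by a set $S$ share at least $2^{-C(|S|+1)}$ nats given $S$, for an absolute constant $C$. Finding even one neighbour of a given variable still takes $n^{\Omega(d)}$ statistical queries, or queries of precision $n^{-\Omega(d)}$.

## 1 Motivation

The Markov boundary of a variable is a minimal set of other variables that makes it independent of the rest. It is the target of minimal feature selection. In a positive Markov network it is also the neighbourhood of the variable in the graph.

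Two families of methods search for it. Grow-Shrink [Margaritis and Thrun, 2000] and its successors use few independence tests, but their conditioning sets can be too large for the data at hand. Methods derived from the PC algorithm [Spirtes et al., 2000] condition on few variables, but may run $n^{\Omega(d)}$ tests. Peña et al. [2007] formulated the goal of being scalable and data efficient at the same time.

Without assumptions, that goal meets the noisy parity barrier: statistical algorithms need $n^{\Omega(d)}$ operations [Bresler et al., 2014]. However, both families of methods assume *faithfulness*, or a consequence of it, and finite-sample analyses assume that dependences exceed some margin [Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007]. Parities violate these assumptions. To our knowledge, the following question has therefore remained open.

> *If a Markov network of degree $d$ is faithful with a margin that does not depend on $n$, can its graph be learnt in time $F(d)\,n^{o(d)}$?*

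We answer it negatively for statistical query algorithms. Section 2 states the result, Section 3 builds the networks, and Section 4 proves that they are both faithful and hard to learn.

## 2 Faithfulness and statistical queries

**Notational conventions.** Variables take values in $\Sigma=\{-1,0,1\}$ unless stated otherwise, and mutual information is measured in nats. For a signed measure $\nu$ we write $\nu(h)=\sum_x\nu(x)h(x)$. A Markov network on a graph $G$ is a positive distribution that factorises over the cliques of $G$. It is *$\eta$-positive* if every value of every variable has probability at least $\eta$ given all the other variables.

**Definition 1.** A Markov network on $G$ is **faithful with margin** $\lambda(\cdot)>0$ if
$$I(X_i;X_j\mid X_S)\ge\lambda(|S|)$$
whenever $i,j\notin S$ are distinct and not separated by $S$ in $G$.

The conditional independences of such a network are exactly the separations in $G$. In particular, it satisfies the composition and intersection properties.

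**Definition 2** [Kearns, 1998; Feldman et al., 2017]. A **statistical query** of tolerance $\tau$ is a function $\psi:\Sigma^n\to[-1,1]$. An oracle may answer it with any number within $\tau$ of $\mathbb E\,\psi(X)$.

Queries may be adaptive and may involve all the variables. The model describes methods that see the data through averages, such as contingency tables, correlations and bounded gradients.

**Example 1.** The density proportional to $\exp(x_1\cdots x_{d+1})$ on $\{-1,1\}^n$ hides a clique whose members are pairwise independent. A small perturbation on the clique makes it faithful. As soon as the margin exceeds the estimation error, however, $n^2$ marginal tests reveal the clique. Joining one new variable to all the others does not repair the example, since that variable has degree $n$.

We first determine how large a margin can be.

**Proposition 1.** *Consider an $\eta$-positive network of maximum degree $d$, and two variables $i,j$ at distance $\ell$. Some set $S$ of size at most $d(\ell+1)$ does not separate them and satisfies*
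$$I(X_i;X_j\mid X_S)\le(1-3\eta)^\ell\log 3.$$

*Proof.* Take a shortest path from $i$ to $j$, and let $S$ consist of its neighbours outside the path. Given $X_S$, the variables on the path form a Markov chain. Its transition probabilities are averages of full conditional probabilities, so they are at least $\eta$. Each transition kernel is thus a mixture that gives weight $3\eta$ to the uniform kernel. The $\ell$-step kernel then gives weight $1-(1-3\eta)^\ell$ to a kernel that ignores its input. Convexity of mutual information in the kernel gives the bound. ∎

For connected networks with fixed $d$ and $\eta$, a margin that is independent of $n$ must therefore decay exponentially in $|S|$. Our networks have a margin of this form.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge2^{12}$ be a multiple of $4$, let $d=2(k-1)$, and let $n=2^rk^2$, where $r\in\mathbb N$ and $n/k\ge C$. There is a Markov network $\mu$ on $\Sigma^n$, with a connected $d$-regular graph, such that:*

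*(a) $\mu$ is $2^{-24}$-positive.*

*(b) $\mu$ is faithful with margin $\lambda(q)=2^{-C(q+1)}$, for conditioning sets of every size $q$.*

*(c) Let $N=n^{d/300}$, and permute the variables uniformly at random. Suppose that a randomised algorithm makes at most $N$ statistical queries of tolerance $1/N$, and at most $N$ error-free independence tests with conditioning sets of size at most $\sqrt n$. Then, for some valid oracle and with probability at least $1-5/N$, all the answers coincide with those of a fixed mixture $Q$ of two i.i.d. distributions.*

*Consequently, if the algorithm outputs $\ell$ candidates for a given target variable, the probability that any of them belongs to the Markov boundary of the target is at most $\ell d/(n-1)+5/N$.*

The first term is the bound for a random guess. The exponent in (c) is optimal up to a constant factor. Indeed, by (b), testing every pair against every set of at most $d$ variables recovers the graph from $2^{O(d)}\log n$ samples, or from $n^{O(d)}$ queries of tolerance $2^{-O(d)}$. When $d$ is of order $\log n$, polynomially many samples suffice, whereas polynomially many queries of inverse polynomial tolerance do not.

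**Related works.** Exhaustive search for Markov networks was analysed by Bresler et al. [2013]. Bresler [2015] learnt bounded-degree Ising models in nearly quadratic time. For interactions of order $k$, the algorithms of Hamilton et al. [2017] and Klivans and Meka [2017] take time $n^{O(k)}$. Gaitonde et al. [2025] avoid this cost by observing Glauber dynamics. Chandrasekaran and Klivans [2025] learn juntas under randomly perturbed networks once the graph is known. Lee et al. [2026] relax faithfulness in Markov blanket discovery in order to accommodate parities.

The closest lower bound is that of Bresler et al. [2014], which uses the unfaithful model of Example 1. Theorem 2 obtains the same order of exponent under faithfulness. Bento and Montanari [2009] showed that long-range correlations defeat several specific algorithms for Ising models. Chickering et al. [2004] proved NP-hardness for a different task, that of fitting a small Bayesian network to a distribution generated with hidden variables.

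Our proof uses several known techniques. Hiding a structure by matching low-order moments is standard in statistical query bounds [Diakonikolas et al., 2017]. Section 4.1 combines a Peierls-type bound with an expansion akin to the loop series of Chertkov and Chernyak [2006]. Section 4.2 uses the positivity argument behind the first inequality of Griffiths [1967]. The new ingredient is one positive potential that matches moments in two phases at once, and that also makes the whole network select one of these phases.

## 3 A network with two phases

In a mixture of two distinct i.i.d. distributions with full support, any two variables remain dependent under every conditioning, because some uncertainty about the component always remains. The graph of this mixture is complete. We build a sparse network that imitates it.

### 3.1 The graph

Starting from $K_{k,k}$ and taking successive 2-lifts, Marcus et al. [2015] obtain, for every $r\ge0$, a simple $k$-regular graph $H=(V,E)$ with $m=2^{r+1}k$ vertices and second largest eigenvalue at most $2\sqrt{k-1}$. For $k\ge 2^{12}$ this eigenvalue is at most $k/32$.

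Let $\operatorname{cut}(F)$ count the edges that leave $F\subseteq V$. The spectral bound $\operatorname{cut}(F)\ge\frac{31}{32}k|F|(1-|F|/m)$ gives
$$\operatorname{cut}(F)\ge\tfrac{15}{16}k|F|\ \text{ if }|F|\le\tfrac m{32},\qquad \operatorname{cut}(F)\ge\tfrac13k|F|\ \text{ if }|F|\le\tfrac m2.\tag{1}$$

We place one variable on each edge of $H$, so that $n=km/2\le m^2/4$. Let $x_v\in\Sigma^k$ list the values on the edges at $v$. The graph $G$ of the network joins two edges of $H$ when they share an endpoint. It is connected and has degree $d=2(k-1)$.

Throughout, $t=k/4$ and $\delta=2^{-600}$. We take $C$ large enough that $n/k\ge C$ implies $\delta m\ge\log_2m$. Then
$$\delta n\ge4,\qquad n\ge2^{24},\qquad 2^{-\delta n}\le n^{-k/48}.\tag{2}$$
No constant has been optimised.

### 3.2 The potential

Equip $\mathbb R^\Sigma$ and its tensor powers with the standard inner product. With $b=2^{-5}$, define the unit vectors
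$$g_\pm(x)=\frac{b^{1\mp x}}{\sqrt{1+b^2+b^4}},\qquad \rho=\langle g_+,g_-\rangle=\frac{3b^2}{1+b^2+b^4}<2^{-8}.$$
Thus $p_\pm=g_\pm^2$ are probability distributions on $\Sigma$.

Let $W$ be the span of $g_+$ and $g_-$. Its dual basis is $g_\pm^*=(g_\pm-\rho g_\mp)/(1-\rho^2)$. Pointwise,
$$\rho g_\mp\le3g_\pm,\qquad\text{and hence}\qquad|g_\pm^*|\le3g_\pm.\tag{3}$$

For $B\subseteq[k]$, let $g_B$ be the tensor product with $g_-$ in the positions of $B$ and $g_+$ elsewhere. Define $g_B^*$ in the same way from the dual basis, and set
$$r_+=\sum_{|B|\le t}\rho^{k-|B|}g_B^*,\qquad f_+=g_+^{\otimes k}-r_+,\qquad f_-(x)=f_+(-x).$$

The potential is $f=f_++f_-$. It belongs to $W^{\otimes k}$, is symmetric in its arguments, and satisfies $f(-x)=f(x)$. We write $\varphi=f/g_+^{\otimes k}-1$.

**Lemma 3.**

*(i) $|r_+|\le2^{-k}g_+^{\otimes k}$ and $|\varphi|\le2^{11k}$ pointwise. In particular, $f>0$.*

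*(ii) Under $p_+^{\otimes k}$, the conditional expectation of $\varphi$ given any $t$ or fewer coordinates is zero.*

*Proof.* (i) By (3), $|g_B^*|\le3^kg_B\le3^k(3/\rho)^{|B|}g_+^{\otimes k}$. Summing over at most $2^k$ sets gives
$$|r_+|\le6^k3^t\rho^{k-2t}g_+^{\otimes k}\le(8\sqrt\rho)^kg_+^{\otimes k}\le2^{-k}g_+^{\otimes k}.$$
Since $g_-\le2^{10}g_+$, we obtain $|\varphi|\le2^{-k}+2\cdot2^{10k}\le 2^{11k}$.

(ii) Let $|B|\le t$. By duality, $\langle r_+,g_B\rangle=\rho^{k-|B|}=\langle g_-^{\otimes k},g_B\rangle$. The function $x\mapsto r_+(-x)$ is a combination of tensors $g^*_{B'}$ with $|B'|\ge k-t>t$, so it is orthogonal to $g_B$. Therefore
$$\langle f-g_+^{\otimes k},g_B\rangle=0.$$

Now let $\psi$ depend only on a set $B_0$ of at most $t$ coordinates. The orthogonal projection of $\psi\,g_+^{\otimes k}$ onto $W^{\otimes k}$ is a combination of the $g_B$ with $B\subseteq B_0$. Since $f-g_+^{\otimes k}\in W^{\otimes k}$,
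$$\mathbb E[\varphi\psi]=\langle f-g_+^{\otimes k},\psi\,g_+^{\otimes k}\rangle=0.\qquad∎$$

### 3.3 The distribution

The network is
$$\mu=\frac wZ,\qquad w(x)=\prod_{v\in V}f(x_v),\qquad Z=\sum_xw(x).$$
The mixture that it imitates is $Q=\frac12(P_++P_-)$, where $P_\pm=p_\pm^{\otimes E}$.

*Proof of Theorem 2(a).* By Lemma 3(i), changing one coordinate multiplies each of $f_\pm$, and hence $f$, by at most $2^{10}(1+2^{-k})/(1-2^{-k})\le2^{11}$. Every variable occurs in two potentials. Its three conditional probabilities are thus within a factor $2^{22}$ of each other, and each is at least $2^{-24}$. ∎

## 4 Theoretical analysis

We first split $\mu$ into two signed measures whose marginals can be computed exactly. We then use this decomposition to prove faithfulness and hardness in turn.

### 4.1 Decomposition into phases

For $F\subseteq V$, put $\varphi_F(x)=\prod_{v\in F}\varphi(x_v)$. Each edge has two endpoints, so $P_+(x)=\prod_vg_+^{\otimes k}(x_v)$ and $w=P_+\sum_{F\subseteq V}\varphi_F$. Keeping only the small sets defines the two phases:
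$$\nu_+=P_+\sum_{|F|\le\delta m}\varphi_F,\qquad\nu_-(x)=\nu_+(-x).$$

Most terms of this sum have no effect on a given marginal. The next definition identifies those that may.

**Definition 3.** Let $A\subseteq E$. A set $F\subseteq V$ is **supported by** $A$ if each $v\in F$ has more than $t$ incident edges that belong to $A$ or have both endpoints in $F$.

The empty set is supported by every $A$. A union of sets supported by $A$ is supported by $A$.

**Lemma 4.**

*(i) If $F$ is not supported by $A$, then $P_+(\varphi_Fh)=0$ for every function $h$ of $x_A$.*

*(ii) If $F$ is supported by $A$ and $|F|\le\delta m$, then $k|F|\le6|A|$.*

*(iii) If $|A|\le\delta n/6$, there is a set $U\subseteq V$ with $k|U|\le6|A|$ such that, for every function $h$ of $x_A$,*
$$\nu_+(h)=T_U(h):=\sum_xh(x)\prod_{v\in U}f(x_v)\prod_{v\notin U}g_+^{\otimes k}(x_v).$$

*Proof.* (i) Some $v\in F$ has at most $t$ edges that occur in $h$ or in another factor of $\varphi_F$. Averaging over its other edges gives zero, by Lemma 3(ii).

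(ii) Count the incidences in Definition 3. By (1), edges inside $F$ account for at most $k|F|/16$ of them. The other edges account for at most $|A|$. Hence $k|F|/4\le k|F|/16+|A|$.

(iii) By (ii), the union of two supported sets of size at most $\delta m$ has size at most $12|A|/k\le\delta m$. So one such set $U$ contains all the others. By (i),
$$\nu_+(h)=\sum_{F\subseteq U}P_+(\varphi_Fh)=T_U(h).\qquad∎$$

Taking $A=\emptyset$ shows that $\nu_+$ and $\nu_-$ have total mass one.

**Proposition 5.** *We have $|Z-2|\le2^{1-\delta n}$ and $\|\mu-\frac12(\nu_++\nu_-)\|_1\le2^{1-\delta n}$.*

*Proof.* Write $f=g_+^{\otimes k}-r_++f_-$. For disjoint $R,M\subseteq V$, let
$$w_{R,M}(x)=\prod_{v\notin R\cup M}g_+^{\otimes k}(x_v)\prod_{v\in R}\bigl(-r_+(x_v)\bigr)\prod_{v\in M}f_-(x_v).$$

By Lemma 3(i), we may bound $|r_+|$ by $2^{-k}g_+^{\otimes k}$ and $f_-$ by $2g_-^{\otimes k}$. The sum over $x$ then factorises over the edges. For $|M|\le m/2$, inequality (1) and $\rho<2^{-8}$ give
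$$\|w_{R,M}\|_1\le2^{-k|R|}\,2^{|M|}\rho^{\operatorname{cut}(M)}\le2^{-k(|R|+|M|)}.\tag{4}$$

Let $w_M=\sum_Rw_{R,M}$, which is the product with $f_-$ on $M$ and $f_+$ elsewhere. Set
$$w^+=\sum_{|M|<m/2}w_M+\frac12\sum_{|M|=m/2}w_M.$$
Since $w_M(-x)=w_{V\setminus M}(x)$, we have $w(x)=w^+(x)+w^+(-x)$.

The measure $\nu_+$ is the sum of the $w_{R,M}$ with $|R|+|M|\le\delta m$. For $s>\delta m$, the number of pairs with $|R|+|M|=s$ is $\binom ms2^s\le(6/\delta)^s$. By (4) and the inequality $12/\delta\le2^{k/2}$,
$$\|w^+-\nu_+\|_1\le\sum_{s>\delta m}2^{-s}\,2^{-ks/2}\le2^{-\delta n}.$$

Thus $\|w-\nu_+-\nu_-\|_1\le2^{1-\delta n}$, which gives the bound on $Z$. The second bound follows from $\|\mu-w/2\|_1=|1-Z/2|$. ∎

### 4.2 Faithfulness

*Setting of this section: $i,j\notin S$ are distinct and not separated by $S$, $A=S\cup\{i,j\}$, and $h(x)=x_ix_j\,\mathbb 1(x_S=0)$.*

It is enough to exhibit a dependence in the single context where all the variables of $S$ equal zero. This context preserves the sign symmetry of the model, so $X_i$ and $X_j$ have conditional mean zero. Pinsker's inequality then gives
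$$I(X_i;X_j\mid X_S)\ge\tfrac12\,\mu(X_S=0)\,\mathbb E[X_iX_j\mid X_S=0]^2\ge\tfrac12\mu(h)^2.\tag{5}$$

**Lemma 6.** *For every $U\subseteq V$, we have $T_U(h)\ge2^{-3k|U|-12|A|}$.*

*Proof.* We write $T_U(h)$ as a sum of nonnegative terms and bound one of them.

*An orthonormal basis.* Write $g_\pm=\alpha u_0\pm\beta u_1$, where $\alpha=\sqrt{(1+\rho)/2}$ and $\beta=\sqrt{(1-\rho)/2}$. Then $u_0,u_1$ is an orthonormal basis of $W$, with $u_0$ even and $u_1$ odd, and $\alpha,\beta\ge0.7$.

For $y\in\{0,1\}^k$, let $u_y=u_{y_1}\otimes\dots\otimes u_{y_k}$. If $y$ has an odd number of ones, then $\langle f,u_y\rangle=0$ because $f$ is even. Otherwise, Lemma 3(i) gives $\|r_+\|_2\le2^{-k}$, and so
$$\langle f,u_y\rangle=2\langle f_+,u_y\rangle\ge2(0.7^k-2^{-k})\ge2^{-k}.\tag{6}$$

*The expansion.* Let $E'$ consist of $A$ and all edges incident to $U$, so that $|E'|\le k|U|+|A|$. In $T_U(h)$, each edge outside $E'$ sums to one. Expand the remaining factors in the basis $u_0,u_1$. This expresses $T_U(h)$ as a sum over all ways of labelling the two ends of each edge in $E'$ by $0$ or $1$. Each term is a product of the following weights.

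- A vertex of $U$ with incident labels $y$ has weight $\langle f,u_y\rangle\ge0$.
- An edge end at a vertex outside $U$ has weight $\alpha$ or $\beta$, which is at least $1/2$.
- An edge outside $A$ has weight $1$ if its labels agree, and $0$ otherwise.
- An edge in $S$ has weight $u_0(0)^2\ge2^{-10}$ if both labels are $0$. Otherwise it has weight $0$, because $u_1(0)=0$.
- Each of $i$ and $j$ has weight $0$ if its labels agree. Otherwise its weight is $\sum_xx\,u_0(x)u_1(x)=\mathbb E_{p_+}[X]/\sqrt{1-\rho^2}\ge1/2$.

*One positive term.* Take a shortest path $i=e_0,e_1,\dots,e_\ell=j$ in $G$ that avoids $S$. Let $v_l$ be the common endpoint of $e_{l-1}$ and $e_l$. The vertices $v_l$ are distinct by minimality. Give label $1$ to the ends of $e_{l-1}$ and $e_l$ at $v_l$, and label $0$ to all other ends.

Every vertex sees zero or two ones. The edges $i$ and $j$ have unequal labels, every other edge has equal labels, and the edges of $S$ have both labels zero. By (6), this term is at least
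$$2^{-k|U|}\,2^{-2|E'|}\,2^{-10|A|}\ge2^{-3k|U|-12|A|}.\qquad∎$$

*Proof of Theorem 2(b).* Suppose first that $|A|\le\delta n/60$. Lemmas 4(iii) and 6 give $\nu_+(h)\ge2^{-30|A|}$. Since $h$ is even, $\nu_-(h)=\nu_+(h)$. By Proposition 5 and (2),
$$\mu(h)\ge2^{-30|A|}-2^{1-\delta n}\ge2^{-30|A|-1}.$$

Suppose next that $|A|>\delta n/60$. Apply Lemma 6 with $U=V$. Since $k|V|=2n$ and $Z\le3$,
$$\mu(h)=T_V(h)/Z\ge2^{-19n}\ge2^{-1140|A|/\delta}.$$

In both cases, (5) and $|A|=|S|+2$ give the claimed margin with an absolute constant $C$. ∎

### 4.3 Hardness

*Setting of this section: $\pi$ is a uniformly random permutation of the variables, and $\mu_\pi$ is the permuted network.*

**Proposition 7.** *For every $\psi:\Sigma^n\to[-1,1]$,*
$$\mathbb E_\pi\,|\mu_\pi(\psi)-Q(\psi)|\le4n^{-k/48}.$$

*Proof.* Write $\mu_\pi(\psi)=\mu(\psi_\pi)$, where $\psi_\pi$ is $\psi$ with its arguments permuted.

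We use the orthogonal decomposition $\psi=\sum_{A\subseteq E}\psi^{=A}$ in $L^2(P_+)$ [Efron and Stein, 1981]. Here $\psi^{=A}$ depends only on $x_A$ and has mean zero in each coordinate of $A$. We have $\sum_A\|\psi^{=A}\|^2\le1$, and $\pi$ sends $A$ to a uniform set of the same size. Jensen's inequality therefore gives
$$\mathbb E_\pi\|(\psi_\pi)^{=A}\|\le\binom n{|A|}^{-1/2}.\tag{7}$$

Fix $F$ of size $s$, with $1\le s\le\delta m$, and put $z=2s/m\le2\delta$. If $\varphi_F^{=A}\ne0$, then $A$ consists of edges incident to $F$. There are at most $2^{ks}$ such sets, each of size at most $ks$.

Moreover, $P_+(\varphi_F\,\varphi_F^{=A})=\|\varphi_F^{=A}\|^2>0$. Lemma 4(i)–(ii) then implies $|A|\ge ks/6$. Hence
$$\binom n{|A|}\ge\Bigl(\frac n{|A|}\Bigr)^{|A|}\ge z^{-ks/6}.$$

By Lemma 3(i), $\|\varphi_F^{=A}\|\le2^{11ks}$. The Cauchy–Schwarz inequality and (7) now give
$$\mathbb E_\pi|P_+(\varphi_F\psi_\pi)|\le2^{12ks}z^{ks/12}.$$

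There are at most $(6/z)^s$ sets $F$ of size $s$. Our choices of $\delta$ and $k$ ensure that $2^{12k}z^{k/48}\le1$ and $(6/z)z^{k/48}\le1$. Consequently,
$$\mathbb E_\pi|\nu_+(\psi_\pi)-P_+(\psi)|\le\sum_{1\le s\le\delta m}\Bigl(\frac{2s}m\Bigr)^{ks/24}\le2\Bigl(\frac2m\Bigr)^{k/24}\le2n^{-k/48}.$$
The second inequality holds because successive terms have ratio at most $(6\delta)^{k/24}\le1/2$. The third uses $n\le m^2/4$.

Applying this bound to $x\mapsto\psi(-x)$ gives the same estimate for $\nu_-$ and $P_-$. Proposition 5 and (2) complete the proof. ∎

**Lemma 8.** *A fixed set $S$ of at most $\sqrt n$ variables separates some pair in the permuted graph with probability at most $n^{-k/12}$.*

*Proof.* If $S$ separates a pair, deleting the corresponding edges disconnects $H$. Some component $F$ then has at most $m/2$ vertices, and all edges leaving it lie in $S$. By (1), some vertex has at least $k/3$ of its edges in $S$. A union bound and (2) show that this has probability at most
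$$m\,2^k(|S|/n)^{k/3}\le n^{k/24}\,n^{k/24}\,n^{-k/6}=n^{-k/12}.\qquad∎$$

*Proof of Theorem 2(c).* Under $Q$, any two variables have positive covariance given any configuration of other variables. Indeed, both components keep positive posterior weight, and their means differ. Every independence test between disjoint nonempty sets therefore answers "dependent" under $Q$.

Run the algorithm with the exact answers of $Q$. Its queries and its output are then independent of $\pi$. By Proposition 7 and Markov's inequality, each statistical answer is invalid for $\mu_\pi$ with probability at most $4Nn^{-k/48}$. By faithfulness and Lemma 8, each test answer is invalid with probability at most $n^{-k/12}$. Since $k\ge d/2$, the probability of any invalid answer is at most
$$4N^2n^{-d/96}+Nn^{-d/24}\le5/N.$$

Take the oracle that returns $Q(\psi)$ whenever this answer is valid, and $\mu_\pi(\psi)$ otherwise. With probability at least $1-5/N$, the actual run coincides with the run above. In that run, each candidate is a neighbour of the target with probability $d/(n-1)$. A union bound over the candidates gives the last statement of the theorem. ∎

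**Discussion.** When $|A|\le k/8$, the set $U$ in Lemma 4(iii) is empty. Every marginal on at most $k/8$ variables is then within $2^{1-\delta n}$ of the corresponding marginal of $Q$. A neighbour is thus detectably dependent on the target, but at these orders every other variable shows the same dependence, up to an exponentially small error. Faithfulness guarantees that a neighbour passes a dependence test, but it does not ensure that few other variables pass that test.

## 5 Conclusions and future work

We have shown that statistical query algorithms need $n^{\Omega(d)}$ resources to learn Markov networks of degree $d$, even under uniform positivity and a faithfulness margin independent of $n$ and $d$. Since these networks satisfy the composition property, that property does not yield a scalable and data-efficient Markov boundary algorithm in this model either.

Three limitations remain.

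1. The lower bound concerns the query model of Theorem 2. It does not rule out every algorithm that processes individual samples.
2. The construction is undirected and uses three symbols, the neutral one being essential in Section 4.2. It says nothing about binary networks or fully observed Bayesian networks.
3. Proposition 1 forces an exponential decay of the margin only when all non-separated pairs are considered. Adjacent pairs can have a larger margin. If it is at least $\lambda$ for all conditioning sets of size up to $(\log3)/\lambda$, the greedy argument of Bresler [2015] learns the graph in nearly quadratic time for fixed $\lambda$. The complexity for intermediate rates of decay is not settled here.

> **Take-away.** A sparse, positive and faithful network can look like a two-class latent model to every efficient statistical query algorithm. Faithfulness makes its Markov boundaries identifiable from few samples, while the search for them still costs $n^{\Theta(d)}$.

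## References

- J. Bento and A. Montanari. Which graphical models are difficult to learn? *NeurIPS*, 2009.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
- G. Bresler, D. Gamarnik, and D. Shah. Structure learning of antiferromagnetic Ising models. *NeurIPS*, 2014.
- G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing*, 42(2), 2013.
- G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.
- M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *Journal of Statistical Mechanics*, P06009, 2006.
- D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.
- I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
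- B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.
- J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025.
- R. B. Griffiths. Correlations in Ising ferromagnets. I. *Journal of Mathematical Physics*, 8(3), 1967.
- L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.
- M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8, 2007.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.
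- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- L. K. Lee, R. Krishnamoorthy, and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.
- A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182(1), 2015.
- D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. *NeurIPS 12*, 2000.
- J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér. Towards scalable and data efficient learning of Markov boundaries. *International Journal of Approximate Reasoning*, 45(2), 2007.
- P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.
- J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.
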